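# One Subsample for Every Sample Size: Bayesian Coresets That Stay Exact

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bayesian coreset is exact if its posterior equals the full-data posterior. Chen, Xu and Campbell showed that, in a Gaussian location model with $N$ observations in $d$ dimensions, a reweighted uniform subsample of size about $d\log_2N$ is exact with high probability. We strengthen this result by showing that a single subsample of fixed size stays exact *for all $N$ simultaneously*. For Gaussian data, $(2+o(1))d$ points suffice, and we determine the probability of ever failing to within a factor of two. For every exponential family and every i.i.d. data distribution, we find the exact exponential rate of this probability. For log-concave data the rate equals that for capturing the known population mean, and $8d+4\log(2/\delta)$ points give failure probability at most $\delta$. Finally, we give a rule that extends the subsample as data arrive and never fails. On any dataset in random order it keeps $O(d\log(eN/d))$ points in expectation, which is optimal.

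## 1 Introduction

Most algorithms for Bayesian inference evaluate the likelihood many times, and each evaluation reads the whole dataset. Bayesian coresets [1] reduce this cost by substituting a small weighted subset of the data. A simple construction is to draw the subset uniformly and optimize only the weights [2–4]. Its justification in Chen, Xu and Campbell [2, Prop. 3.1] concerns the Gaussian location model with $d$ fixed and $N\to\infty$. They prove that a subsample of size
$$M=d\log_2N-\tfrac d2\log_2\log N+O_d(1) \tag{1}$$
admits weights with zero KL divergence to the posterior, except with probability at most $(1+o(1))N^{-d/2}(\log N)^{d/2}$.

Naik, Rousseau and Campbell [3, Thm. 4.1] extended exactness to exponential families, again with $M\gtrsim d\log N$. Campbell [5] obtained bounded, rather than zero, error in more general models with polylogarithmic $M$. Geometrically, exactness means that the mean of the data lies in the convex hull of the subsample. When the target is a *fixed* point, this event is well understood [6–8]. Applying the bound of Hayakawa, Lyons and Oberhauser [7] to the empirical distribution already removes the factor $\log N$ for one given $N$, provided the empirical Tukey depth is bounded below. These results do not give the optimal failure rate for the sample mean of general data. They also do not say whether a subsample remains exact as more data arrive, or what to do when it does not.

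We answer these questions in three steps. First, the Gaussian running mean is a Brownian motion independent of the shape of the subsample, so exactness at every $N$ costs at most a factor of two in Wendel's formula (Proposition 1). Second, for general data the problem reduces to the ruin of a one-dimensional random walk. This gives our main result, a finite-sample bound with the exact exponential rate (Proposition 2). Tukey depth does not determine this rate in general, but a Grünbaum-type inequality for exponential tilts shows that it does for log-concave data (Proposition 3). Third, a subsample can be extended online so that it is always exact. The size $d\log N$ in (1), which Gaussian data do not need, turns out to be the right order for *arbitrary* shuffled data (Proposition 4). Proofs are in the appendices.

Other methods obtain small summaries by selecting points differently. Carathéodory compression maintains an exact coreset of $d+1$ points in a stream, but replaces points as it goes [9]. Neumayer, Schäfer and Ullrich [10] obtain exact positive weights for one target from $O(d\log d)$ points drawn from a Lewis density, which depends on the whole dataset. Woodruff and Yasuda [11] select points irrevocably using Lewis weights and obtain approximate $\ell_1$ embeddings, with a size that depends on a condition number. Our proofs borrow facet counting [12], Lundberg's martingale bound [13], centroid cuts [14], Lewis weights [15, 16] and backwards analysis [17].

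## 2 Background

### 2.1 Exact coresets

Consider an exponential family with log-likelihood terms
$$f_n(\theta)=\langle\eta(\theta),X_n\rangle-B(\theta)+c_n,$$
where $X_n\in\mathbb R^d$ is the sufficient statistic of observation $n$. The prior $\pi_0$ is arbitrary, provided the posteriors are proper. Weights $w\ge0$ define $\pi_w\propto\pi_0\exp(\sum_nw_nf_n)$. Write
$$v_n=(1,X_n)\in\mathbb R^{D},\quad D=d+1,\qquad S_N=\sum_{n\le N}v_n,\qquad \bar X_N=\frac1N\sum_{n\le N}X_n.$$
We call $\mathcal I\subseteq[N]$ **exact at $N$** if $S_N=\sum_{n\in\mathcal I}w_nv_n$ for some $w\ge0$. Equivalently, $\bar X_N\in\operatorname{conv}\{X_n:n\in\mathcal I\}$. In that case $\pi_w$ equals the posterior given the first $N$ observations.

Conversely, equality of the posteriors implies exactness whenever $1,B,\eta_1,\dots,\eta_d$ are linearly independent modulo $\pi_0$-null sets. This holds in the Gaussian location model of [2], so our lower bounds apply to the event studied there.

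For i.i.d. data we take the subsample to be the first $M\ge d+1$ points. Put $K_M=\operatorname{conv}\{X_1,\dots,X_M\}$ and
$$p_{M,N}=\mathbb P(\bar X_N\notin K_M),\qquad p_M=\mathbb P(\bar X_N\notin K_M\text{ for some }N\ge M).$$
Then $p_{M,N}$ is the failure probability in [2], and $p_{M,N}\le p_M$. By exchangeability, $p_M$ also bounds the probability that a uniform subsample of the first $N_0$ points fails at some $N\ge N_0$. Throughout, the law of $X_1$ is not supported on a hyperplane. This loses nothing, since otherwise one can pass to its affine hull.

### 2.2 Random convex hulls

Wendel's theorem [6] states that if $X_1$ has a density symmetric about $\mu$, then
$$\mathbb P(\mu\notin K_M)=W_{M,d}:=2^{1-M}\sum_{k=0}^{d-1}\binom{M-1}{k}. \tag{2}$$
For a general law with mean $\mu$, the Tukey depth of the mean is $\alpha=\inf_{u\ne0}\mathbb P(\langle u,X_1-\mu\rangle\le0)$. It follows from [7, Lemma 12] that
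$$\mathbb P(\mu\notin K_M)\le\binom Md(1-\alpha)^{M-d}. \tag{3}$$
Grünbaum's inequality, in the form of [18], says that a real random variable with a log-concave density falls on each side of its mean with probability at least $1/e$. Marginals of log-concave densities are log-concave, so $\alpha\ge1/e$ whenever $X_1$ has such a density.

### 2.3 Lewis weights

For a positive semidefinite matrix $A$, let $|x|_A=(x^TA^{+}x)^{1/2}$ if $x$ is in the range of $A$, and $|x|_A=\infty$ otherwise. Determinants are taken on the range. Let $V_n=\operatorname{span}(v_1,\dots,v_n)$. The $\ell_1$ *Lewis matrix* $A_n$ [15, 16] is the unique minimizer, among positive semidefinite matrices with range $V_n$, of
$$\sum_{i\le n}|v_i|_A+\tfrac12\log\det A. \tag{4}$$
The numbers $\ell_{i,n}=|v_i|_{A_n}$ are the Lewis weights. Appendix D proves the properties we need.

## 3 Coresets that stay exact

We begin with the model of [2], then allow any i.i.d. data, and finally remove all distributional assumptions.

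### 3.1 Gaussian data

Once the running mean leaves $K_M$, it has at least an even chance of converging to a point outside $K_M$. This gives the following result.

**Proposition 1.** *Let $X_n$ be i.i.d. Gaussian with any mean and any nonsingular covariance. Then $p_{M,N}$ is nondecreasing in $N$ with limit $W_{M,d}$, and*
$$W_{M,d}\le p_M\le2W_{M,d}.$$

Since $W_{M,d}$ is a binomial tail, $p_M\ge1/2$ for $M\le2d$. For $M\ge2d$, Hoeffding's inequality gives
$$p_M\le2\exp\Big(-\frac{(M-2d+1)^2}{2(M-1)}\Big).$$
Thus $2d$ is the threshold for exactness at all sample sizes. At the size (1), we get $p_M=\Theta(N^{-d}(\log N)^{3d/2-1})$. Up to logarithms, this is the square of the bound in [2], and it covers all larger datasets too. The statement about a single $N$ is close to known work on equicorrelated Gaussian vectors [8]; our contribution here is the bound on $p_M$.

### 3.2 General data

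For failure to occur, the subsample must lie on one side of a hyperplane, and later data must pull the mean to the other side. One number captures the combined cost of these two events. Let $Y$ range over the affine functions $b+\langle a,X_1\rangle$, and define
$$q=\sup\big\{\mathbb E[e^{-Y};\,Y\ge0]\ :\ \mathbb E e^{-Y}>1\big\}. \tag{5}$$
Here $\mathbb Ee^{-Y}=\infty$ is allowed, and $\mathbb E[\,\cdot\,;E]$ denotes expectation restricted to the event $E$.

**Proposition 2.** *Let $X_n$ be i.i.d. with any law not supported on a hyperplane.*

1. *For every $M\ge d+1$,*
$$p_M\le2\binom Mdq^{M-d}.$$
2. *The rate is exact, even for the worst single dataset size:*
$$\lim_{M\to\infty}p_M^{1/M}=\lim_{M\to\infty}\Big(\sup_{N\ge M}p_{M,N}\Big)^{1/M}=q.$$
3. *We have $q<1$ if and only if $\mathbb Ee^{\epsilon\|X_1\|}<\infty$ for some $\epsilon>0$.*
4. *If $\mathbb E\|X_1\|<\infty$, then $p_M\to0$. Otherwise $p_M=1$ for every $M$.*

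Data drawn from any member of a regular exponential family satisfy the condition in part 3. In every such model, a subsample of size $O(\log(1/\delta))$ is therefore exact forever with probability $1-\delta$, where the constant depends on the data distribution but not on $N$.

### 3.3 Log-concave data

The supremum in (5) includes hyperplanes away from the population mean. For log-concave data these never give a larger value.

**Proposition 3.** *If $X_1$ has a log-concave density, then $q=1-\alpha\le1-1/e$. Consequently,*
$$p_M\le2\binom Md(1-\alpha)^{M-d}\le2e^{2d-M/4}.$$
*In particular, $p_M\le\delta$ whenever $M\ge8d+4\log(2/\delta)$. If the density is also centrally symmetric, then $q=1/2$.*

The first bound is exactly twice (3). It covers the entire sequence of sample means, each of which depends on the subsample, whereas (3) covers one deterministic point.

### 3.4 Algorithm

Part 4 of Proposition 2 shows that for some data no finite subsample stays exact. We therefore allow the coreset to grow. Each point is kept or discarded on arrival, and the decision is final.

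For a nonempty closed convex set $Q$ in the range of $A$, define the potential
$$\Psi(A,Q)=\log\mathbb E\exp\Big(\tfrac12\inf_{x\in Q}|G-x|_A^2\Big),\qquad G\sim\mathcal N(0,A).$$
It is nonnegative, and it is finite only if $0\in Q$. The **potential rule** starts from $\mathcal I_0=\emptyset$. At time $n$, it chooses $\mathcal I_n\in\{\mathcal I_{n-1},\mathcal I_{n-1}\cup\{n\}\}$ to minimize
$$\Xi_n=\Psi\big(A_n,\ \operatorname{cone}\{v_i:i\in\mathcal I_n\}-S_n\big)+\tfrac14|\mathcal I_n|, \tag{6}$$
discarding in case of a tie. A finite value of $\Xi_n$ certifies exactness at $n$. The full algorithm uses this rule only after a uniform subsample has failed.

> **Algorithm 1.** Fix $M\ge d+1$. For $k=0,1,2,\dots$, let $m_k=2^kM$ and run two phases.
>
> 1. Keep the next $m_k$ points. Discard later points as long as the mean of all points read in this phase lies in the convex hull of those $m_k$ points. Keep the first point at which this fails, and end the phase.
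> 2. Run a fresh copy of the potential rule on the subsequent points until it has kept $m_k$ of them.

**Proposition 4.** *Let $\mathcal I_N$ be the set kept by Algorithm 1 up to time $N$, and let $\mathcal I_\infty=\bigcup_N\mathcal I_N$.*

1. *For every data sequence and every $N$, the set $\mathcal I_N$ is exact at $N$.*
2. *If $X_1,\dots,X_N$ are exchangeable and $N\ge D$, then*
$$\mathbb E|\mathcal I_N|\le9\max\{M,\ 256D\log(eN/D)\}.$$
3. *For i.i.d. data, $\mathcal I_\infty=[M]$ with probability $1-p_M$. If $\mathbb E\|X_1\|<\infty$, then $\mathcal I_\infty$ is almost surely finite. For log-concave data and $M=16d$, we have $\mathbb E|\mathcal I_\infty|\le16d+23$.*
4. *For every $N\ge d$ there is a dataset with the following property. When it is uniformly shuffled, any sets $\mathcal J_1\subseteq\dots\subseteq\mathcal J_N$ with $\mathcal J_n$ exact at $n$ for all $n$ satisfy $\mathbb E|\mathcal J_N|\ge\frac d2\log(eN/d)$.*

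Part 2 applies to any fixed dataset after shuffling, with no dependence on moments or conditioning. With $M=16d$, parts 2 and 4 match up to a universal constant.

## 4 Examples

The values below are computed from our formulas; we report no simulations.

**Synthetic Gaussian.** The Gaussian experiment in [2] has $d=10$, $N=10^4$ and a coreset of size $30$. Their proposition prescribes about $130$ points plus an unspecified constant. Here $W_{30,10}=16489546/2^{29}<0.031$. By Proposition 1, the $30$ points admit exact weights at $N=10^4$ with probability above $0.969$, and at every $N$ with probability above $0.938$.

**Misspecified location model.** If the data have independent Laplace coordinates, then $q=1/2$, as for Gaussian data. If $d=1$ and the data are exponential, then $q=1-1/e$, so the constant in Proposition 3 is attained.

**Rare outliers.** Let $X_1$ be symmetric on $\{\pm1,\pm H\}$, with total mass $\epsilon$ on $\pm H$. The mean has Tukey depth $1/2$. Take $Y=\lambda(X_1+1)$ with $\lambda=\log(4/\epsilon)/(H-1)$. Then $\mathbb Ee^{-Y}\ge2$, so $q\ge(1-\epsilon)e^{-2\lambda}$, which can be arbitrarily close to $1$. Thus (3) can have the wrong exponential rate for the sample mean, even for bounded symmetric data.

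## 5 Conclusion

A uniform subsample of fixed size can represent every future posterior exactly. We determined when this happens and the exact rate at which it fails, and we gave an extension of optimal order for arbitrary shuffled data.

The results have three limitations. They require a finite-dimensional sufficient statistic. The factor $\binom Md$ in Proposition 2 does not affect the rate for fixed $d$, but it is wasteful when $M$ is proportional to $d$, and in that regime we have a sharp threshold only for Gaussian data. Finally, the potential rule evaluates $D$-dimensional integrals, and we make no claim about its running time.

## References

1. J. Huggins, T. Campbell, T. Broderick. Coresets for scalable Bayesian logistic regression. *NeurIPS*, 2016.
2. N. Chen, Z. Xu, T. Campbell. Bayesian inference via sparse Hamiltonian flows. *NeurIPS*, 2022. arXiv:2203.05723.
3. C. Naik, J. Rousseau, T. Campbell. Fast Bayesian coresets via subsampling and quasi-Newton refinement. *NeurIPS*, 2022.
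4. M. Jankowiak, D. Phan. Surrogate likelihoods for variational annealed importance sampling. *ICML*, 2022.
5. T. Campbell. General bounds on the quality of Bayesian coresets. *NeurIPS*, 2024.
6. J. G. Wendel. A problem in geometric probability. *Math. Scand.* 11, 1962.
7. S. Hayakawa, T. Lyons, H. Oberhauser. Estimating the probability that a given vector is in the convex hull of a random sample. *Probab. Theory Relat. Fields* 185, 2023. arXiv:2101.04250.
8. Z. Kabluchko, D. Zaporozhets. Absorption probabilities for Gaussian polytopes and regular spherical simplices. *Adv. Appl. Probab.* 52, 2020.
9. I. Jubran, A. Maalouf, D. Feldman. Introduction to coresets: accurate coresets. arXiv:1910.08707.
10. S. Neumayer, M. Schäfer, T. Ullrich. Random nodes with positive weights: Richter–Tchakaloff rules and optimal positive quadrature. arXiv:2610.32699.
11. D. Woodruff, T. Yasuda. Online Lewis weight sampling. *SODA*, 2023.
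12. A. Rényi, R. Sulanke. Über die konvexe Hülle von $n$ zufällig gewählten Punkten. *Z. Wahrscheinlichkeitstheorie* 2, 1963.
13. S. Asmussen, H. Albrecher. *Ruin Probabilities*, 2nd ed. World Scientific, 2010.
14. D. Bertsimas, S. Vempala. Solving convex programs by random walks. *J. ACM* 51, 2004.
15. D. R. Lewis. Finite dimensional subspaces of $L_p$. *Studia Math.* 63, 1978.
16. M. B. Cohen, R. Peng. $\ell_p$ row sampling by Lewis weights. *STOC*, 2015.
17. R. Seidel. Backwards analysis of randomized geometric algorithms. In *New Trends in Discrete and Computational Geometry*, 1993.
18. L. Lovász, S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms* 30, 2007.

## Appendix A. Gaussian bound proof

*Proof of Proposition 1.* By affine invariance, assume the data are standard Gaussian. The set $C=K_M-\bar X_M$ is closed, convex and contains $0$. It depends only on the residuals $X_i-\bar X_M$, $i\le M$, so it is independent of $(\bar X_M,X_{M+1},X_{M+2},\dots)$.

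Let $Z_N=\bar X_N-\bar X_M$, with almost sure limit $Z_\infty=-\bar X_M$. For $M\le N\le N'\le\infty$,
$$\operatorname{Cov}(Z_N,Z_{N'})=t_N\,\mathrm{Id},\qquad t_N=1/M-1/N.$$
Thus $(Z_N)$ is a Brownian motion observed at the times $t_N$, independent of $C$. Failure at $N$ is the event $Z_N\notin C$. Hence $p_{M,N}=\mathbb P(\sqrt{t_N}\,G\notin C)$ for an independent standard Gaussian $G$. As $N\to\infty$, these events increase to $\{\sqrt{t_\infty}\,G\notin C\}$, whose probability is
$$\mathbb P(Z_\infty\notin C)=\mathbb P(0\notin K_M)=W_{M,d}$$
by (2). This proves the first claim and the lower bound on $p_M$.

Condition on $C$, and let $\tau$ be the first $N$ with $Z_N\notin C$. On $\{\tau<\infty\}$, there is a closed halfspace disjoint from $C$ with $Z_\tau$ on its boundary. Given the past, $Z_\infty-Z_\tau$ is a centred Gaussian, so $Z_\infty$ lies in this halfspace with probability $1/2$. Therefore $W_{M,d}\ge p_M/2$. ∎

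## Appendix B. General rate proof

*Proof of Proposition 2.* For an affine function $Y$ of $X_1$, let $Y_n$ be the same function of $X_n$, and put $\Sigma_n=Y_1+\dots+Y_n$.

**Part 1.** We first show that for every such $Y$ and every $m\ge1$,
$$\mathbb P(Y_1,\dots,Y_m\ge0,\ \Sigma_n<0\text{ for some }n\ge m)\le q^m. \tag{7}$$
We may assume $\mathbb P(Y<0)>0$. Then $\lambda=\sup\{t\ge0:\mathbb Ee^{-tY}\le1\}$ is finite, and $\mathbb Ee^{-\lambda Y}\le1$ by Fatou's lemma. So $e^{-\lambda\Sigma_n}$ is a nonnegative supermartingale. By the maximal inequality, given $Y_1,\dots,Y_m$, the walk subsequently becomes negative with probability at most $e^{-\lambda\Sigma_m}$. The left side of (7) is therefore at most $\mathbb E[e^{-\lambda Y};Y\ge0]^m$. For each $t>\lambda$, the variable $tY$ is admissible in (5). Letting $t\downarrow\lambda$ gives $\mathbb E[e^{-\lambda Y};Y\ge0]\le q$, which proves (7).

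For each $J\subseteq[M]$ with $|J|=d$, choose a nonzero affine function $y_J$ that vanishes at $X_j$ for all $j\in J$. Make the choice a measurable function of those $d$ points. We claim that, almost surely on the failure event, some $J$ and some sign $\sigma$ satisfy
$$\sigma y_J(X_n)\ge0\ \text{ for all }n\le M,\qquad \sum_{n\le N}\sigma y_J(X_n)<0\ \text{ for some }N\ge M. \tag{8}$$

If $K_M$ has nonempty interior and $\bar X_N\notin K_M$, then $\bar X_N$ violates the inequality of some facet. Take $J$ to index $d$ affinely independent sample points of that facet.

If $K_M$ has empty interior, choose $J$ whose points have the same affine hull as $K_M$. Then $y_J$ vanishes on the whole subsample. The law is not supported on a hyperplane, so almost surely there is a first $N$ with $y_J(X_N)\ne0$. One of the two signs then gives (8).

Now fix $J$ and $\sigma$, and condition on $(X_j)_{j\in J}$. These points contribute zero to the sum in (8), and the other points remain i.i.d. By (7), the event (8) has probability at most $q^{M-d}$. A union bound over $J$ and $\sigma$ proves part 1.

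**Part 2.** By part 1, it suffices to show that $\liminf_M(\sup_Np_{M,N})^{1/M}\ge q$. Fix $Y$ with $\mathbb Ee^{-Y}>1$ and $\mathbb P(Y\ge0)>0$. For all large $H$,
$$\rho=\mathbb E[e^{-Y};|Y|\le H]>1,\qquad \kappa=\mathbb E[e^{-Y};0\le Y\le H]>0.$$
Let $R$ and $R_+$ be the laws with densities $\rho^{-1}e^{-y}\mathbf 1_{|y|\le H}$ and $\kappa^{-1}e^{-y}\mathbf 1_{0\le y\le H}$ relative to the law of $Y$. Denote their means by $-\gamma$ and $\gamma_+$. The KL divergence of $R$ from the law of $Y$ is $\gamma-\log\rho\ge0$, so $\gamma>0$.

Fix $\epsilon>0$ and set $N=M+\lceil(\gamma_++\epsilon)M/\gamma\rceil$. Under $R_+^{\otimes M}\otimes R^{\otimes(N-M)}$, with expectation $\widetilde{\mathbb E}$, we have $\Sigma_N/M\to-\epsilon$ in probability. If $Y_1,\dots,Y_M\ge0$ and $\Sigma_N<0$, then $\bar X_N\notin K_M$. Changing measure gives
$$p_{M,N}\ge\kappa^M\rho^{N-M}\,\widetilde{\mathbb E}[e^{\Sigma_N};\Sigma_N<0]\ge(1-o(1))\,\kappa^Me^{-2\epsilon M}.$$
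Take $M$th roots, let $\epsilon\downarrow0$ and $H\to\infty$, and take the supremum over $Y$.

**Part 3.** Suppose there is no exponential moment. Then some coordinate $Z$ of $X_1$, after a possible change of sign, has $\mathbb Ee^{-\epsilon Z}=\infty$ for all $\epsilon>0$. Taking $Y=\epsilon(Z+t)$ and letting $\epsilon\downarrow0$ gives $q\ge\mathbb P(Z\ge-t)$ for every $t$. Hence $q=1$.

Conversely, suppose an exponential moment exists but $q=1$. Choose admissible variables $Y^{(k)}=c_k\langle u_k,v_1\rangle$, with $c_k>0$ and unit vectors $u_k\to u$, such that $\mathbb E[e^{-Y^{(k)}};Y^{(k)}\ge0]\to1$. Then $\mathbb P(Y^{(k)}<0)\to0$, so $\langle u,v_1\rangle\ge0$ almost surely. This variable is not almost surely zero, so its mean is positive. Also $Y^{(k)}\to0$ in probability, which forces $c_k\to0$. The exponential moment now gives
$$\mathbb Ee^{-Y^{(k)}}=1-c_k\mathbb E\langle u_k,v_1\rangle+O(c_k^2)<1$$
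for large $k$, contradicting admissibility.

**Part 4.** A finite mean $\mu$ lies in the interior of the convex hull of the support. It therefore lies in the interior of the hull of finitely many support points. Almost surely the sample comes arbitrarily close to each of them, so $\mu$ is interior to some $K_m$. By the strong law, $\bar X_N\in K_m$ for all large $N$. The failure events decrease in $M$ and thus have null intersection, giving $p_M\to0$.

If $\mathbb E\|X_1\|=\infty$, the Borel–Cantelli lemma gives $\limsup_n\|X_n\|/n=\infty$ almost surely. Since $X_n/n=\bar X_n-\frac{n-1}n\bar X_{n-1}$, the running mean is unbounded and leaves every $K_M$. ∎

## Appendix C. Log-concave rate proof

The following inequality is also used in Appendix D.

**Lemma 5.** *If a real random variable $Y$ has a log-concave density and $\mathbb Ee^{-Y}>1$, then*
$$\mathbb E[e^{-Y};Y\ge0]\le\mathbb P(Y\ge\mathbb EY)\le1-1/e.$$

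*Proof.* The second inequality is Grünbaum's. We prove the first in two steps.

**Step 1.** Let $U$ have a log-concave density $f$, with $\mathbb Ee^{-U}=1$ and mean $m$. Jensen's inequality gives $m>0$. We claim that
$$f(0)\,m\le\mathbb E[m-U;\,U\le0]. \tag{9}$$
Since $U$ takes both signs, $0$ is interior to its support, and $c=f(0)>0$. Put $\omega(y)=|1-e^{-y}|$. The condition $\mathbb Ee^{-U}=1$ says that $\omega f$ has the same integral $h>0$ over both half-lines. Choose $k>0$ with $c/(k(k+1))=h$, and set
$$g(y)=ce^{-ky}\quad(y\ge0),\qquad g(y)=ce^{(k+1)y}\quad(y\le0).$$
Then $\omega g$ also has integral $h$ over each half-line.

On each half-line, $\log(f/g)$ is concave and vanishes at $0$. So $f-g$ is nonnegative up to some distance from $0$ and nonpositive beyond it. Since $\int\omega(f-g)=0$ there, we have $\int\varphi(f-g)\ge0$ whenever $\varphi/\omega$ is nonincreasing in $|y|$, and the reverse inequality whenever it is nondecreasing.

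The ratio $1/\omega$ decreases in $|y|$ on both sides. The ratio $|y|/\omega$ increases in $|y|$ on the right and decreases on the left. Writing $U_\pm$ for the positive and negative parts, we obtain
$$\mathbb P(U>0)\ge\frac ck,\quad \mathbb P(U<0)\ge\frac c{k+1},\quad \mathbb EU_+\le\frac c{k^2},\quad \mathbb EU_-\ge\frac c{(k+1)^2}.$$
The first two bounds give $c\big(\frac1k+\frac1{k+1}\big)\le1$. The last two then give
$$m\le c\Big(\frac1{k^2}-\frac1{(k+1)^2}\Big)\le\frac1k-\frac1{k+1}=\frac1{k(k+1)}.$$
Consequently
$$\mathbb E[m-U;U\le0]\ge\frac{cm}{k+1}+\frac c{(k+1)^2}\ge\frac{cm}{k+1}+\frac{cmk}{k+1}=cm,$$
which is (9).

**Step 2.** If $\mathbb EY\le0$, the lemma is immediate, so assume $\mathbb EY>0$. An integrable log-concave function has exponentially decaying tails. Hence the set of $\lambda$ with $\mathbb Ee^{-\lambda Y}<\infty$ is open, and $\lambda\mapsto\mathbb Ee^{-\lambda Y}$ is continuous as a map into $(0,\infty]$. This map is below $1$ for small $\lambda>0$ and above $1$ at $\lambda=1$. So it equals $1$ at some $\lambda_0\in(0,1)$.

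Put $Z=\mathbb EY-Y$. For $0<\lambda\le\lambda_0$, define
$$\Lambda(\lambda)=\log\mathbb Ee^{\lambda Z},\qquad t(\lambda)=\Lambda(\lambda)/\lambda,\qquad r(\lambda)=\mathbb E[e^{\lambda Z-\Lambda(\lambda)};Z\le t(\lambda)].$$
Then $t(0+)=0$ and $t(\lambda_0)=\mathbb EY$. Therefore
$$r(0+)=\mathbb P(Y\ge\mathbb EY),\qquad r(\lambda_0)=\mathbb E[e^{-\lambda_0Y};Y\ge0]\ge\mathbb E[e^{-Y};Y\ge0].$$
It remains to show that $r$ is nonincreasing.

Let $\mathbb E_\lambda$ denote expectation under the tilt $e^{\lambda Z-\Lambda(\lambda)}$. Under this law, $U=\lambda Z-\Lambda(\lambda)$ has a log-concave density $f$, satisfies $\mathbb E_\lambda e^{-U}=1$, and has mean $m=\lambda\Lambda'-\Lambda=\lambda^2t'$. The tilted density of $Z$ is continuous at $t(\lambda)$, where it equals $\lambda f(0)$. Differentiating $r$ gives
$$\lambda r'(\lambda)=\lambda\,\mathbb E_\lambda[Z-\Lambda';Z\le t]+\lambda^2f(0)\,t'=-\mathbb E_\lambda[m-U;U\le0]+f(0)\,m.$$
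This is nonpositive by (9). ∎

*Proof of Proposition 3.* Every nonconstant affine function of $X_1$ has a log-concave density, and admissible constants contribute zero to (5). So Lemma 5 gives
$$q\le\sup_{u\ne0}\mathbb P(\langle u,X_1-\mu\rangle\ge0)=1-\alpha.$$
For the reverse inequality, $Y=\epsilon\langle u,X_1-\mu\rangle$ is admissible by the strict form of Jensen's inequality; let $\epsilon\downarrow0$. Central symmetry gives $\alpha=1/2$.

For the numerical bound, use $\binom Mdx^d(1-x)^{M-d}\le1$ with $x=1/(2e)$:
$$\binom Md\Big(1-\frac1e\Big)^{M-d}\le(2e)^d\Big(\frac{2e-2}{2e-1}\Big)^{M-d}\le(2e)^de^{-(M-d)/4}\le e^{2d-M/4}.\qquad∎$$

## Appendix D. Online selection proof

### D.1 Lewis matrices

The facts in this subsection are standard or simple variants of those in [15, 16]. As a function of $A^{-1}$ on $V_n$, the objective (4) tends to infinity at the boundary of the positive definite cone and at infinity. A minimizer therefore exists, and the first-order condition is
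$$A_n=\sum_{i\le n}v_iv_i^T/\ell_{i,n}. \tag{10}$$
Taking a trace against $A_n^+$ gives $\sum_i\ell_{i,n}=\dim V_n$. The inequality $v_iv_i^T/\ell_{i,n}\preceq A_n$ gives $\ell_{i,n}\le1$.

We use a comparison principle. If $A$ is positive semidefinite with range $V_n$ and $c>0$, then
$$A\succeq c\sum_{i\le n}\frac{v_iv_i^T}{|v_i|_A}\quad\Longrightarrow\quad A\succeq c^2A_n, \tag{11}$$
and the same holds with both inequalities reversed. Indeed, let $\kappa$ be the largest number with $A\succeq\kappa A_n$. Then $|v_i|_A\le\kappa^{-1/2}\ell_{i,n}$, so the hypothesis gives $A\succeq c\sqrt\kappa A_n$. Hence $\kappa\ge c^2$. The reversed statement is proved in the same way. Taking $c=1$ shows that (10) has a unique solution.

Set $A_0=0$, $s_n=|v_n|_{A_{n-1}}$ and $\ell_n=\ell_{n,n}$.

**Lemma 6.** *We always have $\min\{1,s_n\}\le2\ell_n$. If $s_n=\infty$, then $A_n=A_{n-1}+v_nv_n^T$. If $s_n<\infty$, then $A_n\succeq A_{n-1}+v_nv_n^T$ and*
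$$\tfrac12\log\frac{\det A_n}{\det A_{n-1}}\le\min\big\{s_n,\ 1+\tfrac12\log(1+s_n^2)\big\}. \tag{12}$$

*Proof.* If $s_n=\infty$, then $A_{n-1}+v_nv_n^T$ solves (10) with $\ell_n=1$.

Suppose $s_n<\infty$. By (10), and (11) for the first $n-1$ points, $A_n\succeq A_{n-1}$. Thus $\ell_{i,n}\le\ell_{i,n-1}$ for $i<n$, and (10) gives $A_n\succeq A_{n-1}+v_nv_n^T$.

The minimum value of (4) is $\dim V_n+\frac12\log\det A_n$. Evaluating (4) at $A_{n-1}$ and at $A_{n-1}+v_nv_n^T$ gives the two bounds in (12).

Finally, $v_nv_n^T\preceq\ell_n^2A_n$, so $(1-\ell_n)A_n\preceq\sum_{i<n}v_iv_i^T/\ell_{i,n}$. If $\ell_n\le1/2$, the reversed form of (11) gives $A_n\preceq4A_{n-1}$, and hence $s_n\le2\ell_n$. If $\ell_n>1/2$, the claim is trivial. ∎

### D.2 The potential rule

For $a$ in the range $V$ of $A$, define the finite convex function
$$\psi_{A,Q}(a)=\sup_{x\in Q}\big\{\langle a,x\rangle-\tfrac12|x|_A^2\big\}=\tfrac12a^TAa-\tfrac12\inf_{x\in Q}|Aa-x|_A^2.$$
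Substituting $G=Aa$ in the definition of $\Psi$ gives
$$\Psi(A,Q)=\tfrac12\log\det(A/2\pi)+\log\int_Ve^{-\psi_{A,Q}(a)}\,da. \tag{13}$$

This formula has two consequences. First, if $0\notin Q$, some nonzero $u\in V$ has $\langle u,x\rangle\le0$ on $Q$. Then $\psi_{A,Q}$ is nonincreasing in direction $u$, so $\Psi=\infty$. Second, if $A'\succeq A$ has the same range, then $\psi_{A',Q}\ge\psi_{A,Q}$, and so
$$\Psi(A',Q)\le\Psi(A,Q)+\tfrac12\log(\det A'/\det A). \tag{14}$$

**Lemma 7.** *For every data sequence, the potential rule is exact at every time and satisfies $|\mathcal I_N|\le32\sum_{n\le N}\ell_n$. For exchangeable data, $\mathbb E|\mathcal I_N|\le32\sum_{n\le N}\min\{1,D/n\}$.*

*Proof.* We have $\Xi_0=0$. We show by induction that
$$\Xi_n\le\Xi_{n-1}+4\min\{1,s_n\}. \tag{15}$$
This makes every $\Xi_n$ finite, which gives exactness. Since $\Psi\ge0$, it also gives $|\mathcal I_N|\le4\Xi_N\le32\sum_n\ell_n$ by Lemma 6. For exchangeable data, symmetry gives $\mathbb E\ell_n=\mathbb E[\dim V_n]/n\le\min\{1,D/n\}$.

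Write $v=v_n$, $s=s_n$ and $Q=\operatorname{cone}\{v_i:i\in\mathcal I_{n-1}\}-S_{n-1}$. Discarding $v$ changes $Q$ to $Q-v$. Keeping it changes $Q$ to $Q^+=Q+[-1,\infty)v$. Because the rule minimizes (6), it suffices to exhibit one choice that satisfies (15).

**Case 1: $s=\infty$.** Keep the point. On $V_{n-1}\oplus\mathbb Rv$ we have $|x+tv|_{A_n}^2=|x|_{A_{n-1}}^2+t^2$, and $Q^+$ is a product set. With $g$ standard normal, $\Psi$ therefore increases by
$$\log\mathbb E\exp\big(\tfrac12(-1-g)_+^2\big)=\log\big(\Phi(1)+\phi(1)\big)<1,$$
where $\Phi$ and $\phi$ are the standard normal distribution function and density. This gives (15).

In the remaining cases $v\in V_{n-1}$. The potential is invariant under invertible linear maps applied to both arguments, so we may choose coordinates in which $A_{n-1}=\mathrm{Id}$. Then $v=su$ for a unit vector $u$. Put $\psi=\psi_{\mathrm{Id},Q}$ and $J=\int e^{-\psi}$, which is finite by induction. Let $a$ have density $e^{-\psi}/J$, and let $U=\langle a,u\rangle$. The density $f$ of $U$ is log-concave.

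**Case 2: $1\le s<\infty$.** Keep the point. The function $\|a\|^2/2-\psi(a)$ is half the squared distance to $Q$, so it is convex. Hence $\psi(a+tu)+\psi(a-tu)\le2\psi(a)+t^2$. By the arithmetic–geometric mean inequality,
$$e^{-\psi(a+tu)}+e^{-\psi(a-tu)}\ge2e^{-\psi(a)-t^2/2}.$$
Integrating over the hyperplane $\langle a,u\rangle=y$ and then over $t\in\mathbb R$ gives $f(y)\le(2\pi)^{-1/2}<1/2$ for every $y$.

Since $A_n\succeq\mathrm{Id}+vv^T$, we have $|x+tv|_{A_n}^2\le\|x\|^2+t^2$. Also $Q^+$ contains $Q+v$ and $Q-v$. Therefore
$$\psi_{A_n,Q^+}(a)\ge\psi(a)+|\langle a,v\rangle|-\tfrac12.$$
The integral in (13) is thus multiplied by at most $e^{1/2}\,\mathbb Ee^{-s|U|}\le e^{1/2}/s$. By (12), $\Psi$ increases by at most
$$\tfrac12-\log s+1+\tfrac12\log(1+s^2)\le\tfrac32+\tfrac12\log2<2.$$
This gives (15).

**Case 3: $s<1$.** We first hold the matrix at $\mathrm{Id}$. For $\tau\in\mathbb R$, let $\psi_\tau=\psi_{\mathrm{Id},Q+\tau u}$. Directly from the definition,
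$$\psi_\tau(a)=\psi(a-\tau u)+\tau\langle a,u\rangle-\tau^2/2.$$
So for every Borel set $E\subseteq\mathbb R$,
$$\frac1J\int_{\langle a,u\rangle\in E}e^{-\psi_\tau(a)}\,da=\mathbb E\big[e^{-\tau U-\tau^2/2};\,U+\tau\in E\big]. \tag{16}$$

If $\mathbb Ee^{s(U-3)}\le1$, discard the point. By (16) with $\tau=-s$ and $E=\mathbb R$, the potential increases by at most $3s$.

Otherwise keep the point. Lemma 5, applied to $Y=s(3-U)$, gives
$$\mathbb E[e^{sU};U\le3]\le e^{3s}(1-e^{-1}).$$
The set $Q^+$ contains both $Q-su$ and $Q+2u$, so $\psi_{\mathrm{Id},Q^+}\ge\max\{\psi_{-s},\psi_2\}$. Use $\psi_{-s}$ where $\langle a,u\rangle\le3-s$, and $\psi_2$ elsewhere. By (16),
$$\begin{aligned}\frac1J\int e^{-\psi_{\mathrm{Id},Q^+}}&\le\mathbb E[e^{sU};U\le3]+\mathbb E[e^{-2U-2};U>1-s]\\&\le e^{3s}(1-e^{-1}+e^{-2})\le e^{3s-1/4}.\end{aligned}$$
The last step uses $1-e^{-1}+e^{-2}<0.77<e^{-1/4}$.

With either choice, $\Psi+|\mathcal I|/4$ increases by at most $3s$. Replacing $\mathrm{Id}$ by $A_n$ adds at most $s$, by (12) and (14). This proves (15). ∎

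### D.3 Proof of Proposition 4

**Part 1.** At every time, the points kept in a phase are exact for the points read in that phase. For the first phase of a round this holds by construction, with weight one on the point that ends it. For the second phase it is Lemma 7. Adding the weight vectors of all phases gives exactness at $N$.

**Part 2.** Let $L=32D\log(eN/D)$, which bounds $32\sum_{n\le N}\min\{1,D/n\}$. Each phase begins after a stopping time. Conditionally on the data read so far, the remaining points up to time $N$ are exchangeable. By Lemma 7 and Markov's inequality, the second phase of round $k$ finishes by time $N$ with conditional probability at most $L/m_k$.

Let $j$ be the least index with $m_j\ge4L$, so that $m_j\le\max\{M,8L\}$. Round $j+i$ starts by time $N$ with probability at most $4^{-i}$. Round $k$ keeps at most $2m_k+1\le3m_k$ points. Hence
$$\mathbb E|\mathcal I_N|\le3\sum_{k\le j}m_k+3\sum_{i\ge1}4^{-i}2^im_j\le9m_j.$$

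**Part 3.** For i.i.d. data, given that round $k$ starts, its first phase ends with probability $p_{m_k}$. In particular, $\mathcal I_\infty=[M]$ with probability $1-p_M$. If the mean is finite, then $p_{m_k}\to0$ by Proposition 2. So almost surely only finitely many rounds start, and each keeps finitely many points.

If the first phase of round $k$ ends, charge to this event the point that ends it, the points kept in the second phase, and the first $m_{k+1}$ points of the next round. The charge is at most $4m_k$, so
$$\mathbb E|\mathcal I_\infty|\le M+4\sum_{k\ge0}m_kp_{m_k}.$$
For log-concave data and $m\ge16d$, Proposition 3 gives $p_m\le2e^{-m/8}$. The function $me^{-m/8}$ decreases for $m\ge8$. With $M=16d$, the second term is therefore at most $8\sum_{k\ge0}2^{k+4}e^{-2^{k+1}}<23$.

**Part 4.** Choose integers $n_1,\dots,n_d\ge\lfloor N/d\rfloor$ with sum $N$. Let the dataset consist of the points $(N+1)^ke_j$ for $j\le d$ and $1\le k\le n_j$, where $e_j$ is the $j$th coordinate vector.

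Suppose $(N+1)^ke_j$ arrives at time $n$ and is the largest point so far on its axis. The $j$th coordinate of $\bar X_n$ is then at least $(N+1)^k/n>(N+1)^{k-1}$. This exceeds the $j$th coordinate of every earlier point, so $n\in\mathcal J_n\subseteq\mathcal J_N$.

In uniformly random order, the expected number of these records is
$$\sum_{j\le d}\sum_{i\le n_j}\frac1i\ \ge\ d\max\{1,\log(N/d)\}\ \ge\ \frac d2\log(eN/d).\qquad∎$$
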